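# The Identifiability Modulus of Masked Prediction: Mode Uncertainty and Context Coverage

Claude

*Autonomous unpublished manuscript*

## Abstract

How far can a model be from the data distribution when its masked-prediction excess risk is small? Cai and Shi (2026) formalized this question through an identifiability modulus and analyzed models that reweight the modes of the data. They left open the control of arbitrary models without full masks. We give matching bounds over all models, for every mask schedule.

Suppose a Poincaré inequality holds within the modes. Then the least excess risk compatible with total-variation error $\delta\le1/4$ is $\min\{U\delta^2,\Gamma(\delta)\}$, up to factors that depend only on the Poincaré constant and the mode weights. Here $U$ is the residual mode uncertainty, and $\Gamma$ measures how well the data cover the visible contexts of the worst configuration. The second term makes the objective exponentially blind for every data distribution, whether or not it has separated modes.

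With no assumption on the data, we prove a Cheeger-type inequality that reduces arbitrary model errors to two-part splits. It gives a necessary and sufficient condition for stable recovery. For data with single-site conditionals bounded below, uniformly placed low-visibility masks control the whole joint distribution at a dimension-free square-root rate.

## 1 Introduction

A masked predictor is scored on hidden coordinates given visible ones, and a mask schedule decides which coordinates are visible. Objectives of this kind are used for language models, image encoders and discrete diffusion (Devlin et al., 2019; He et al., 2022; Austin et al., 2021). Only conditionals are scored, so one must ask what a nearly optimal score says about the joint distribution.

Two kinds of error can escape the objective. A model may get the proportions of two modes wrong, which matters little once the context reveals the mode. A model may also move most of its mass to a single nonsensical sequence. It is penalized for this only when a data sample agrees with that sequence on every visible coordinate.

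Cai and Shi (2026) study the first error, which they call *mode blindness*. They prove that the excess risk of a two-mode reweighting is comparable to the residual mode uncertainty times the KL divergence between the weights. Under a mode-pinning assumption, constant error therefore survives at exponentially small excess risk. Their low-visibility recovery bound covers this one-parameter family. For arbitrary models, their guarantees need either a full mask or a tensorization constant for every model within the risk budget. Their Appx. H.2 leaves open the extension of low-visibility recovery to the full modulus.

We solve this problem. When the data mix within modes, the two errors above are the worst ones up to constants. Our contributions are:

(i) We determine the excess risk at which any given error $\delta\le1/4$ becomes possible, and the best constant relating excess risk to joint KL divergence. The bounds match up to constants, and cover all models, all schedules and any fixed number of modes (Theorem 5.1).

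(ii) We remove the pinning assumption from the blindness theorem and raise the error from at most $1/2$ to nearly $1$. The resulting rate is optimal among distribution-free bounds (Corollary 5.1).

(iii) Without assumptions on the data, we show that recovery is stable exactly when the context cannot reliably distinguish the two parts of any split (Theorem 5.2, Corollary 5.2).

(iv) For data with single-site conditionals at least $\alpha$, we bound the worst-case KL constant on both sides by the generating function of the visible count at $\alpha$. This holds for exchangeable schedules that mask a fixed fraction of coordinates or more (Theorem 5.3).

## 2 Related Work

**Joint-distribution recovery.** Masked objectives descend from pseudolikelihood (Besag, 1974). Koehler et al. (2023) and Li et al. (2024) convert conditional error into joint error using functional inequalities for the *fitted* distribution, such as block tensorization (Caputo and Parisi, 2021). Our hypotheses concern only the data. The modulus, the role of residual mode uncertainty and the mixture in Section 6 are due to Cai and Shi (2026). Dennehy et al. (2026) study sensitivity to mixture weights for continuous diffusion, within a parametric family.

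**Spurious components.** It is known that denoising and score-based objectives can overlook mass placed far from the data (Bengio et al., 2013; Wenliang and Kanagawa, 2020; Lee et al., 2022). Our point-mass perturbation is a discrete version of that idea. We compute its cost under masking and prove a matching converse.

**Mixing within modes.** Separating within-mode from between-mode relaxation is standard for Markov chains (Jerrum et al., 2004). Under componentwise Poincaré inequalities, Koehler, Lee and Vuong (2024) show that learned dynamics sample accurately when started from data and run for a limited time. We control the model's own joint distribution, which also requires coverage.

**Cheeger inequalities and data processing.** Our KL constant is one minus a reverse-KL contraction coefficient in the sense of Raginsky (2016). Ordentlich and Polyanskiy (2020) reduce the input-independent KL coefficient to binary inputs. Here the data distribution is fixed, and the reduction is to level sets, as in Cheeger's inequality (Lawler and Sokal, 1988; Sinclair and Jerrum, 1989). Our proofs also use slicing (Bakry et al., 1995), Hilbert embeddings of the line (von Neumann and Schoenberg, 1941), Riesz's rising-sun argument, Doeblin minorization and the comparison of Gibbs sweeps in relative entropy (Marton, 2009).

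## 3 Problem Setup

We use the framework of Cai and Shi (2026), indexing masks by their visible sets. Auxiliary lemmas are in Appendix A and proofs are in Appendix B.

**Data and schedule.** Let $\mathcal X=\mathcal A^N$ with $2\le|\mathcal A|<\infty$, and let $X\sim p$. A schedule $\mu$ is the law of a visible set $V\subseteq[N]$ drawn independently of $X$. Put
$$\pi_s=\mu(|V|\le s),\qquad \gamma_0=\min_i\mu(i\notin V).$$
Thus $\pi_0$ is the probability of the full mask. The marginal of a measure $r$ on $V$ is $r_V$, and $e_x$ is the point mass at $x$. Logarithms are natural.

**Excess risk.** The admissible models are $\mathcal Q(p)=\{q:\operatorname{supp}p\subseteq\operatorname{supp}q\}$. The excess masked-block log loss is
$$\mathfrak D_V(p\|q)=\mathbb E\,\mathrm{KL}\big(p(\cdot\mid X_V)\,\|\,q(\cdot\mid X_V)\big),\qquad \mathfrak D_\mu=\mathbb E_{V\sim\mu}\mathfrak D_V .$$
For every positive multiple $\tilde q$ of $q$,
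$$\mathfrak D_\mu(p\|q)=\mathbb E\Big[\log\frac{\tilde q_V(X_V)}{p_V(X_V)}-\log\frac{\tilde q(X)}{p(X)}\Big].\tag{1}$$

**Definition 3.1 (Modulus, risk threshold and KL constant).** With $q$ ranging over $\mathcal Q(p)$, let
$$\mathfrak A(\varepsilon)=\sup\{\mathrm{TV}(p,q):\mathfrak D_\mu(p\|q)\le\varepsilon\},$$
$$\varepsilon^\star(\delta)=\inf\{\mathfrak D_\mu(p\|q):\mathrm{TV}(p,q)\ge\delta\},\qquad \kappa=\inf_{q\ne p}\frac{\mathfrak D_\mu(p\|q)}{\mathrm{KL}(p\|q)}.$$

The threshold $\varepsilon^\star$ inverts the identifiability modulus $\mathfrak A$. Indeed, $\mathfrak A(\varepsilon)\le\delta$ when $\varepsilon<\varepsilon^\star(\delta)$, and $\mathfrak A(\varepsilon)\ge\delta$ when $\varepsilon>\varepsilon^\star(\delta)$. Pinsker's inequality gives
$$\mathfrak A(\varepsilon)\le\sqrt{\varepsilon/(2\kappa)}\quad\text{if }\kappa>0,\qquad \kappa\le8\,\varepsilon^\star(1/4).\tag{2}$$

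## 4 From Mode Reweighting to Spurious Mass

**Residual mode uncertainty.** Partition $\mathcal X$ into $M\ge2$ modes, each of probability at least $w_*>0$. Let $Z\in[M]$ be the mode of $X$. Define
$$\mathcal E(\phi)=\mathbb E\operatorname{Var}\big(\phi(X)\mid V,X_V\big),\qquad U=\min_{\emptyset\ne J\subsetneq[M]}\mathcal E\big(\mathbf 1\{Z\in J\}\big).$$
Then $U\le1/4$. For $M=2$, $U$ is the schedule-averaged residual mode uncertainty of Cai and Shi.

**Context coverage.** Let $\varphi_t(a)=a\log(1+t/a)$, with $\varphi_t(0)=0$. This function is concave and nondecreasing in each of $a,t\ge0$. The *coverage* and the *coverage profile* are
$$\omega=\min_{x\in\mathcal X}\mathbb E_V\,p_V(x_V),\qquad \Gamma(t)=\min_{x\in\mathcal X}\mathbb E_V\,\varphi_t\big(p_V(x_V)\big).$$
In words, $\omega$ is the smallest probability that a training context matches a given configuration.

**Lemma 4.1 (Cost of the two perturbations).** Let $\tau>0$.

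(i) If $w=p(S)\in(0,1)$ and $q=(p+\tau p(\cdot\mid S))/(1+\tau)$, then
$$\mathrm{TV}(p,q)=\frac{\tau(1-w)}{1+\tau},\qquad \mathfrak D_\mu(p\|q)\le\frac{\tau^2}{2w^2}\,\mathcal E(\mathbf 1_S).$$

(ii) If $q=(p+\tau e_x)/(1+\tau)$, then
$$\mathrm{TV}(p,q)=\frac{\tau(1-p(x))}{1+\tau},\qquad \mathfrak D_\mu(p\|q)=\mathbb E_V\varphi_\tau(p_V(x_V))-\varphi_\tau(p(x)).$$

(iii) The profile $\Gamma$ is concave and nondecreasing, with $\omega\log(1+t)\le\Gamma(t)\le t$. The minima defining $\omega$ and $\Gamma(t)$ are attained at points with $p(x)\le1/2$. Every nonnegative measure $r$ of mass $t$ satisfies
$$\mathbb E\log\Big(1+\frac{r_V(X_V)}{p_V(X_V)}\Big)\ge\Gamma(t).\tag{3}$$

## 5 Blindness and Recovery over All Models

### 5.1 Mode Uncertainty and Coverage Determine the Modulus

To treat the modes as the only bottlenecks, we need a condition on what happens inside them.

**Assumption 5.1 (Within-mode Poincaré inequality).** There is $\gamma\in(0,1]$ such that $\gamma\,\mathbb E\operatorname{Var}(\phi(X)\mid Z)\le\mathcal E(\phi)$ for every $\phi:\mathcal X\to\mathbb R$.

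This holds if the block heat-bath dynamics of each $p(\cdot\mid Z=j)$ has spectral gap at least $\gamma$, since conditioning on $Z$ as well can only reduce $\mathcal E$. Passage between modes may be arbitrarily slow.

**Theorem 5.1 (Two-sided bounds over all models).** Under Assumption 5.1, for every $0<\delta\le1/4$,
$$\frac{\gamma}{250}\min\Big\{\frac{U\delta^2}{M-1},\,\Gamma(\delta)\Big\}\;\le\;\varepsilon^\star(\delta)\;\le\;\min\Big\{\frac{8U\delta^2}{w_*^2},\,4\Gamma(\delta)\Big\}.\tag{4}$$
Moreover,
$$\frac{\gamma}{110}\min\Big\{\frac{U}{M-1},\,\omega\Big\}\;\le\;\kappa\;\le\;\min\Big\{\frac{2U}{w_*},\,\omega\Big\}.\tag{5}$$
The upper bounds hold without Assumption 5.1.

**Remark 5.1 (Relation to mode blindness).** The pinning assumption of Cai and Shi gives $U\le\frac54\mathbb Ee^{-c|V|}$ for schedules with large contexts (their Cor. 5.2). The first term of the upper bound in (4) then reproduces their blindness rate. The lower bound shows that no model is substantially cheaper than both a reweighting and a point mass.

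Cai and Shi also observe that the total posterior variance does not govern sensitivity when $M>2$. Theorem 5.1 shows that the least uncertain grouping of modes does.

**Remark 5.2 (Low-visibility recovery).** Let $M=2$. Suppose that for each $|V|\le s$, the residual mode uncertainty and all probabilities $p_V(x_V)$ are at least $u>0$. Then $\min\{U,\omega\}\ge u\pi_s$, so (2) and (5) give
$$\mathfrak A(\varepsilon)\le\sqrt{\frac{55\,\varepsilon}{\gamma\,u\,\pi_s}}.$$
This extends the rate of their Cor. 5.3 from reweightings to all models. Coverage cannot be dropped. If the data never use some letter and $\pi_0=0$, then Lemma 4.1(ii) gives $\mathfrak A(0)=1$.

### 5.2 Blindness without Separated Modes

No distribution can cover all large contexts well.

**Corollary 5.1 (Distribution-free blindness).** For every $p$, every $\mu$ and every $\eta\in(0,1)$,
$$\mathfrak A(\varepsilon)\ge1-\eta-2|\mathcal A|^{-N}\qquad\text{whenever}\qquad\varepsilon\ge2\,\mathbb E\Big[|\mathcal A|^{-|V|}\log\frac{|\mathcal A|^{|V|}}{\eta}\Big].$$
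Also,
$$\kappa\le\mathbb E|\mathcal A|^{-|V|},\qquad \varepsilon^\star(1/4)\le4\,\mathbb E\,\varphi_{1/4}\big(|\mathcal A|^{-|V|}\big).$$
If $p$ is uniform and $\gamma_0>0$, the last two bounds are tight up to factors depending only on $\gamma_0$.

### 5.3 Arbitrary Data: Reduction to Two-Part Splits

We now drop Assumption 5.1. A *split* of $p$ is a pair $\sigma=(p^+,p^-)$ of distributions with disjoint supports such that $p=wp^++(1-w)p^-$ for some $w\in[0,1)$. The case $w=0$ describes a component outside the data support. Define
$$o_V(\sigma)=\sum_y\min\{p^+_V(y),p^-_V(y)\},\qquad \Omega_k=\inf_\sigma\mathbb E_V\big[o_V(\sigma)^k\big].$$
The *overlap* $o_V$ is the least sum of the two error probabilities when testing $p^+$ against $p^-$ from the context.

**Theorem 5.2 (Cheeger inequality for masked prediction).** For every $p$ and every $q\in\mathcal Q(p)\setminus\{p\}$, there is a probability distribution $\nu$ on splits such that, simultaneously for all $V\subseteq[N]$,
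$$\mathfrak D_V(p\|q)\ge\frac1{60}\,\mathrm{KL}(p\|q)\;\mathbb E_{\sigma\sim\nu}\big[o_V(\sigma)^2\big].\tag{6}$$
For every schedule,
$$\frac{\Omega_1^2}{60}\le\frac{\Omega_2}{60}\le\kappa\le8\,\varepsilon^\star(1/4)\le8\,\Omega_1\log\frac{2e}{\Omega_1},\tag{7}$$
where the last expression is $0$ if $\Omega_1=0$.

**Corollary 5.2 (Criterion for stable recovery).** For any family of pairs $(p,\mu)$, with arbitrary lengths and alphabets, the following are equivalent.

(a) $\mathfrak A(\varepsilon)\to0$ as $\varepsilon\to0$, uniformly over the family.

(b) $\inf\Omega_1>0$.

(c) $\inf\kappa>0$.

In particular, uniformly stable recovery always has rate $O(\sqrt\varepsilon)$.

**Remark 5.3.** Since $o_\emptyset=1$, we have $\Omega_2\ge\pi_0$. So (7) contains the full-mask guarantee $\kappa\ge\pi_0$ of Cai and Shi, up to a constant. Section 6 shows that both the square and the logarithm in (7) are needed.

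### 5.4 Finite-Energy Data: KL Control without Full Masks

For $0<\alpha\le1/|\mathcal A|$, let $\mathcal P_\alpha$ be the set of full-support distributions with $p(x_i\mid x_{[N]\setminus\{i\}})\ge\alpha$ for all $x$ and $i$. The class is closed under mixtures, so it places no limit on the number of modes. It contains the Curie–Weiss model at any inverse temperature $\beta$, with $\alpha=1/(1+e^{2\beta})$.

**Theorem 5.3 (Worst-case constant over $\mathcal P_\alpha$).** If $\mu(V)$ depends only on $|V|$, then
$$\frac1{10}\,\mathbb E\Big[\Big(1-\frac{|V|}N\Big)\alpha^{|V|}\Big]\le\inf_{p\in\mathcal P_\alpha}\kappa\le\mathbb E\,\alpha^{|V|}.$$
In particular, for every $p\in\mathcal P_\alpha$ and every $s\le N/2$ with $\pi_s>0$,
$$\mathfrak A(\varepsilon)\le\sqrt{\frac{10\,\varepsilon}{\alpha^s\pi_s}}.$$

As $\alpha\to0$, the quantity $\mathbb E\alpha^{|V|}$ tends to $\pi_0$, which is the distribution-free constant found by Cai and Shi.

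## 6 Examples

**The conditioned-product mixture.** This is the running example of Cai and Shi. Let $N$ be odd and $\theta,w\in(0,1)$. Let $\nu_\pm$ be the product law on $\{-1,1\}^N$ with coordinate means $\pm\theta$. With $\mathcal X_\pm=\{x:\pm\sum_ix_i>0\}$ and $w_*=\min\{w,1-w\}$, set
$$p=w\,\nu_+(\cdot\mid\mathcal X_+)+(1-w)\,\nu_-(\cdot\mid\mathcal X_-).$$

**Proposition 6.1 (Order of the threshold).** For every schedule with $\gamma_0>0$, Assumption 5.1 holds with $\gamma=w_*\gamma_0$. If $V$ is uniform among sets of size $m$, with $1\le m\le\sqrt N$ and $N\ge N_0(\theta)$, then
$$\varepsilon^\star(1/4)\asymp\min\Big\{\frac{(1-\theta^2)^{m/2}}{\sqrt m},\;m\,2^{-m}\Big\}.$$
The implied constants depend only on $\theta$ and $w$.

The cheapest error therefore changes at $\theta=\sqrt3/2$. Below this value, spurious mass is exponentially cheaper than reweighting. Both values used in the experiments of Cai and Shi, $\theta=0.6$ and $\theta=0.8$, lie below it.

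A gap also appears at larger visibility. For $\theta=0.8$, $N=1023$ and $m=767$, they report error $1/4$ at excess risk $4.33\times10^{-173}$. Corollary 5.1 with $\eta=0.01$ gives error above $0.98$ at excess risk $2\times10^{-228}$.

**The square in (7) is necessary.** Let $N=2$ and $\mathcal A=\mathbb Z_n$ with $n\ge3$. Let $p$ be uniform on the points $(i,i)$ and $(i,i+1)$, and reveal one coordinate at random. The contexts are the edges of a cycle on these $2n$ points.

A split with $w>0$ cuts an edge, so $o_V\ge1/(2n)$ for some $V$. A split with $w=0$ has $o_V\ge1/n$, because $p_V$ is uniform. Hence $\Omega_k\ge\frac12(2n)^{-k}$. Now take $q=p(1+\tau\phi)$, where $\phi$ is the first cosine mode of the cycle, and let $\tau\to0$. This gives $\kappa\le\mathcal E(\phi)/\operatorname{Var}\phi=\sin^2(\pi/2n)$. So no bound $\kappa\ge c\,\Omega_k$ with a universal $c>0$ holds for $k<2$.

**The logarithm in (7) is necessary.** Let $p$ be uniform on $\{0,1\}^N$, and let $V$ be uniform of size $m$, with $1\le m\le N/2$. Splitting off one point gives $\Omega_1\le2^{-m}$. Corollary 5.1 gives $\varepsilon^\star(1/4)\asymp m2^{-m}$.

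## 7 Conclusion

To control the joint distribution, a schedule must leave the mode uncertain, and its contexts must match every configuration often enough. When the data mix within modes, these two requirements determine the risk threshold up to constants. For arbitrary data, the least overlap of a split decides whether recovery is stable. Under the conditions above, low-visibility masks meet both requirements and no full mask is needed. Appendix C describes the limits of these results.

## References

- J. Austin, D. Johnson, J. Ho, D. Tarlow, R. van den Berg. Structured denoising diffusion models in discrete state-spaces. NeurIPS, 2021.
- D. Bakry, T. Coulhon, M. Ledoux, L. Saloff-Coste. Sobolev inequalities in disguise. *Indiana Univ. Math. J.* 44, 1995.
- Y. Bengio, L. Yao, G. Alain, P. Vincent. Generalized denoising auto-encoders as generative models. NeurIPS, 2013.
- J. Besag. Spatial interaction and the statistical analysis of lattice systems. *JRSS B* 36, 1974.
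- Y. Cai, J. Q. Shi. An identifiability theory of masked prediction: mode blindness and mask schedules. arXiv:2608.01383, 2026.
- P. Caputo, D. Parisi. Block factorization of the relative entropy via spatial mixing. *Comm. Math. Phys.* 388, 2021.
- A. Dennehy, R. Muthukumar, R. Willett, N. Chandramoorthy. Diffusion models recover accurate mixture weights despite score function insensitivity. arXiv:2607.15485, 2026.
- J. Devlin, M.-W. Chang, K. Lee, K. Toutanova. BERT: pre-training of deep bidirectional transformers for language understanding. NAACL, 2019.
- K. He, X. Chen, S. Xie, Y. Li, P. Dollár, R. Girshick. Masked autoencoders are scalable vision learners. CVPR, 2022.
- M. Jerrum, J.-B. Son, P. Tetali, E. Vigoda. Elementary bounds on Poincaré and log-Sobolev constants for decomposable Markov chains. *Ann. Appl. Probab.* 14, 2004.
- F. Koehler, A. Heckett, A. Risteski. Statistical efficiency of score matching: the view from isoperimetry. ICLR, 2023.
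- F. Koehler, H. Lee, T.-D. Vuong. Efficiently learning and sampling multimodal distributions with data-based initialization. arXiv:2411.09117, 2024.
- G. Lawler, A. Sokal. Bounds on the $L^2$ spectrum for Markov chains and Markov processes. *Trans. AMS* 309, 1988.
- H. Lee, J. Lu, Y. Tan. Convergence for score-based generative modeling with polynomial complexity. arXiv:2206.06227, 2022.
- Y. Li et al. Promises and pitfalls of generative masked language modeling. ICML, 2024.
- K. Marton. Bounding relative entropy by the relative entropy of local specifications in product spaces. arXiv:0907.4491, 2009.
- J. von Neumann, I. J. Schoenberg. Fourier integrals and metric geometry. *Trans. AMS* 50, 1941.
- O. Ordentlich, Y. Polyanskiy. Strong data processing constant is achieved by binary inputs. arXiv:2010.01987, 2020.
- M. Raginsky. Strong data processing inequalities and $\Phi$-Sobolev inequalities for discrete channels. *IEEE Trans. Inf. Theory* 62, 2016.
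- A. Sinclair, M. Jerrum. Approximate counting, uniform generation and rapidly mixing Markov chains. *Inform. and Comput.* 82, 1989.
- L. K. Wenliang, H. Kanagawa. Blindness of score-based methods to isolated components and mixing proportions. arXiv:2008.10087, 2020.

## Appendix A. Auxiliary Lemmas

Write
$$\ell(s)=e^s-1-s,\qquad \Psi(s)=\ell(-|s|),\qquad \chi_a(s)=(1-e^{a-s})_+ .$$
The function $\Psi$ increases with $|s|$, and each $\chi_a$ is nondecreasing.

**Lemma A.1 (Scalar estimates).**

(i) We have $\Psi\le\ell$ and $\Psi(s-s')=\int_{\mathbb R}(\chi_a(s)-\chi_a(s'))^2\,da$. Hence $(\mathbb E\Psi(\xi-\xi'))^{1/2}$ satisfies the triangle inequality on random variables.

(ii) For $s\le\log4$, we have $(e^s-1)^2\le16\Psi(s)$ and $\ell(s)\le3\Psi(s)$.

(iii) For $s\ge\log2$, we have $\log(1+e^s)\le6\Psi(s)$.

(iv) For distributions $P\ll Q$, we have $\sum_x(Q(x)-2P(x))_+\le\frac43\mathrm{KL}(P\|Q)$.

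*Proof.* (i) The inequality reduces to $s\le\sinh s$ for $s\ge0$. With $d=|s-s'|$, the integral is
$$\int_0^d(1-e^{-v})^2dv+\tfrac12(1-e^{-d})^2=d-1+e^{-d}.$$

(ii) For $s\le0$ we have $\ell=\Psi$, and comparing derivatives gives $(1-e^s)^2\le2\Psi(s)$. For $s>0$, the ratios $(e^s-1)^2/s^2$ and $\ell(s)/s^2$ increase, while $\Psi(s)/s^2=\int_0^1(1-v)e^{-sv}dv$ decreases. It is therefore enough to check $s=\log4$. There $\Psi>0.63$, $\ell<1.62$ and $(e^s-1)^2=9$.

(iii) At $s=\log2$ the claim reads $\log3\le6\log2-3$, which is true. Beyond that point, the left side has derivative at most $1$ and the right side has derivative at least $3$.

(iv) The divergence is the sum of the nonnegative terms $P\log(P/Q)-P+Q$. Since $P\log(4P/Q)\ge P-Q/4$, each term is at least $\frac34Q-P\log4\ge\frac34(Q-2P)$. ∎

**Lemma A.2 (Groupings control all mode contrasts).** Every $h:[M]\to\mathbb R$ satisfies
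$$\mathcal E(h(Z))\ge\frac U{M-1}(\max h-\min h)^2.$$

*Proof.* Sort the modes and write $h=\min h+\sum_{k=1}^{M-1}d_k\mathbf 1_{J_k}$. Here the $J_k$ are nested nonempty proper subsets, $d_k\ge0$, and $\sum_kd_k=\max h-\min h$. Indicators of nested events have nonnegative conditional covariance, so $\mathcal E(h(Z))\ge U\sum_kd_k^2$. Apply Cauchy–Schwarz. ∎

**Lemma A.3 (Product measures).** If $p$ is a product measure, then $\mathcal E(\phi)\ge\gamma_0\operatorname{Var}\phi$.

*Proof.* Let $\phi=\sum_{T\subseteq[N]}\phi_T$ be the orthogonal Hoeffding decomposition. Then $\mathcal E(\phi)=\sum_T\mu(T\not\subseteq V)\,\mathbb E\phi_T^2$. For nonempty $T$, the coefficient is at least $\gamma_0$. ∎

## Appendix B. Proofs of Statements

### B.1 Proof of Lemma 4.1

The total-variation identities are immediate.

(i) Use (1) with $\tilde q=p(1+\frac\tau w\mathbf 1_S)$. The excess risk is the expected conditional Jensen gap of $v\mapsto-\log(1+\tau v/w)$ at $\mathbf 1_S$. The second derivative of this function is at most $\tau^2/w^2$ on $[0,1]$.

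(ii) Use (1) with $\tilde q=p+\tau e_x$.

(iii) A minimum of concave nondecreasing functions is concave and nondecreasing. Also $a\log(1+t)\le\varphi_t(a)\le t$ for $a\in[0,1]$.

Suppose $p(x)>1/2$ and $x'\ne x$. For each $V$, either $x'_V=x_V$ or $p_V(x'_V)<1/2<p_V(x_V)$. So $x'$ is at least as good as $x$ in both minima, and $p(x')<1/2$.

Finally, the left side of (3) is concave in $r$. A measure of mass $t$ is a convex combination of the measures $te_x$. At $r=te_x$, the left side equals $\mathbb E_V\varphi_t(p_V(x_V))$. ∎

### B.2 Proof of Theorem 5.1

> **Proof intuition.** The Poincaré inequality makes $\log(q/p)$ nearly constant on most of each mode, and mode uncertainty forces these constants to agree. This leaves the possibility of model mass on a set that the data rarely visit. Such mass either distorts a conditional or inflates the weight of a context. The excess risk controls both effects, and (3) turns this control into a bound on the mass.

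*Step 1: upper bounds.* Take $\tau=4\delta\le1$. Choose a union of modes $S$ attaining $U$, with $w=p(S)\le1/2$. Choose $x$ attaining $\Gamma(\tau)$, with $p(x)\le1/2$. Both perturbations of Lemma 4.1 have error at least $\tau/4=\delta$. Their excess risks are at most $8U\delta^2/w_*^2$ and $\Gamma(4\delta)\le4\Gamma(\delta)$, respectively. This proves the upper bound in (4).

For the reweighting, as $\tau\to0$,
$$\mathrm{KL}(p\|q)=\log(1+\tau)-w\log(1+\tau/w)\sim\frac{\tau^2(1-w)}{2w}.$$
Hence $\kappa\le U/(w(1-w))\le2U/w_*$.

For the point mass, choose $x$ attaining $\omega$ with $p(x)\le1/2$. Here $\mathrm{KL}(p\|q)=\log(1+\tau)-\varphi_\tau(p(x))$, and $\varphi_\tau(a)/\log\tau\to a$ as $\tau\to\infty$. Hence $\kappa\le(\omega-p(x))/(1-p(x))\le\omega$.

*Step 2: normalization.* For the lower bounds we may assume $U>0$. Fix $q\in\mathcal Q(p)$. Put $\mathfrak D=\mathfrak D_\mu(p\|q)$, $\eta=\mathfrak D/\gamma\ge\mathfrak D$ and $\bar U=U/(M-1)\le1/4$. For $\tilde q=cq$, let
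$$g=\log\frac{\tilde q(X)}{p(X)},\qquad G=\log\frac{\tilde q_V(X_V)}{p_V(X_V)}.$$
Let $b_j$ be a median of $g$ given $Z=j$, and choose $c>0$ so that $\max_jb_j=0$. We have $\mathbb Ee^{g-G}\le1$, and $\mathbb E(G-g)=\mathfrak D$ by (1). Therefore
$$\mathbb E\Psi(g-G)\le\mathbb E\ell(g-G)\le\mathfrak D.\tag{8}$$

*Step 3: control within modes.* The number $\chi_a(b_j)$ is a conditional median of $\chi_a(g)$, and a median lies within one standard deviation of the mean. By Assumption 5.1,
$$\mathbb E\big(\chi_a(g)-\chi_a(b_Z)\big)^2\le2\,\mathbb E\operatorname{Var}(\chi_a(g)\mid Z)\le\frac2\gamma\,\mathbb E\big(\chi_a(g)-\chi_a(G)\big)^2.$$
The last step also uses that $G$ is a function of $(V,X_V)$. Integrate over $a$, then apply (8) and the triangle inequality of Lemma A.1(i). This gives
$$\mathbb E\Psi(g-b_Z)\le2\eta,\qquad \mathbb E\Psi(G-b_Z)\le(1+\sqrt2)^2\eta\le6\eta.\tag{9}$$

*Step 4: control between modes.* Let $b=\min_jb_j$. By Lemma A.2 and the monotonicity of $\chi_a$,
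$$\bar U\big(\chi_a(0)-\chi_a(b)\big)^2\le\mathcal E(\chi_a(b_Z))\le\mathbb E\big(\chi_a(b_Z)-\chi_a(G)\big)^2.$$
Integration over $a$ gives $\Psi(b)\le6\eta/\bar U$. Since $\Psi(b_Z)\le\Psi(b)$ and $\bar U\le1/4$,
$$\mathbb E\Psi(g)\le\Big(\sqrt{2\eta}+\sqrt{6\eta/\bar U}\Big)^2\le\frac{10\,\eta}{\bar U}.\tag{10}$$

*Step 5: control of spurious mass.* Let $r=(\tilde q-4p)_+$, and let $t$ be its mass. This includes all mass outside $\operatorname{supp}p$. Fix $V$ and a context $y$ with $p_V(y)>0$.

If $e^G\le2$ at this context, Lemma A.1(iv) gives
$$\frac{r_V(y)}{p_V(y)}=\sum_x\big(e^Gq(x\mid y)-4p(x\mid y)\big)_+\le\frac83\,\mathrm{KL}\big(p(\cdot\mid y)\,\|\,q(\cdot\mid y)\big).$$
If $e^G>2$, then $r\le\tilde q$, Lemma A.1(iii) and $b_Z\le0$ give
$$\log\Big(1+\frac{r_V(y)}{p_V(y)}\Big)\le\log(1+e^G)\le6\Psi(G)\le6\Psi(G-b_Z).$$
Average over contexts, using $\log(1+v)\le v$ in the first case. By (3) and (9),
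$$\Gamma(t)\le\tfrac83\mathfrak D+36\eta\le40\eta.\tag{11}$$

*Step 6: total variation.* Put $g'=\min\{g,\log4\}$, so that $\Psi(g')\le\Psi(g)$. Since $\|q-\tilde q\|_1=|c-1|\le\|\tilde q-p\|_1$, Lemma A.1(ii) and (10) give
$$\mathrm{TV}(p,q)\le\|\tilde q-p\|_1=t+\mathbb E|e^{g'}-1|\le t+4\sqrt{10\eta/\bar U}.$$
Suppose $\mathrm{TV}(p,q)\ge\delta$. If $t\ge\delta/5$, then (11) and concavity give $40\eta\ge\Gamma(\delta)/5$. Otherwise $4\sqrt{10\eta/\bar U}\ge4\delta/5$, so $\eta\ge\bar U\delta^2/250$. This proves (4).

*Step 7: KL divergence.* We may assume $\omega>0$. With $c'=\mathbb Ee^{g'}$ we have $c=c'+t$. By concavity of the logarithm and $t/(1+t)\le\log(1+t)$,
$$\log c\le\log(1+t)+\frac{c'-1}{1+t}\le c'-1+2\log(1+t).$$
Consequently,
$$\mathrm{KL}(p\|q)=\log c-\mathbb Eg\le\mathbb E\ell(g')+2\log(1+t)\le\frac{30\eta}{\bar U}+\frac{80\eta}\omega.$$
The last step uses Lemma A.1(ii), (10), (11) and $\omega\log(1+t)\le\Gamma(t)$. This proves (5). ∎

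### B.3 Proof of Corollary 5.1

For $x$ uniform on $\mathcal X$, the mean of $p_V(x_V)$ is $|\mathcal A|^{-|V|}$. By Jensen's inequality,
$$\omega\le\mathbb E|\mathcal A|^{-|V|},\qquad\Gamma(t)\le\mathbb E\varphi_t(|\mathcal A|^{-|V|}).\tag{12}$$
The point-mass part of Step 1 in B.2 uses no partition. It therefore gives the stated bounds on $\kappa$ and $\varepsilon^\star(1/4)$.

Now set $\tau=(1-\eta)/\eta$ and $H=\mathbb E[|\mathcal A|^{-|V|}\log(|\mathcal A|^{|V|}/\eta)]$. By Jensen's inequality again, the quantity
$$H^{-1}\,\mathbb E_V\varphi_\tau(p_V(x_V))+|\mathcal A|^Np(x)$$
has average at most $2$ over $x$. Choose $x$ where it is at most $2$. Lemma 4.1(ii) gives excess risk at most $2H$ and error at least $(1-\eta)(1-2|\mathcal A|^{-N})$.

For uniform $p$, (12) holds with equality. Use the first letter to form two modes with weights in $[1/3,2/3]$. Lemma A.3 gives Assumption 5.1 with $\gamma=\gamma_0$, and also $U\ge2\gamma_0/9$. Since $\omega\le1$ and $\Gamma(1/4)\le1/4$, Theorem 5.1 gives the matching lower bounds. ∎

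### B.4 Proof of Theorem 5.2 and Corollary 5.2

> **Proof intuition.** Both the joint divergence and the excess risk are integrals over thresholds of $q/p$. A threshold is useful if little mass lies just below it, because a context that confuses its two sides must then confuse quite different likelihood ratios. A running-maximum argument shows that useful thresholds carry a third of the divergence. These thresholds are chosen without reference to the mask.

*Step 1: integral representation.* Let $f=q(X)/p(X)>0$. Let $s$ be the mass of $q$ outside $\operatorname{supp}p$, so that $\mathbb Ef=1-s$. If $s>0$, let $r$ be $q$ conditioned on that region. If $s=0$, omit all terms involving $r$. Define the following functions of $u>0$:
$$w=\mathbb P(f>u),\quad F=1-w,\quad D=\mathbb E(u-f)_+,\quad B=\mathbb E\min\{f,u\}=u-D,\quad\rho=\frac{wD}{uB}.$$
Almost everywhere, $D'=F$ and $B'=w$. The function $\rho=w/B-w/u$ vanishes outside $I=(\min f,\max f)$, and integration gives $\int_I\rho=\log\mathbb Ef-\mathbb E\log f$.

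Fix $V$ and put $Y=X_V$. Let $w_Y,D_Y,B_Y$ be the same quantities conditioned on $Y$, and let $\rho_V=\mathbb E[w_YD_Y/(uB_Y)]$. Apply the identity both unconditionally and conditionally. With (1), this gives
$$\mathrm{KL}(p\|q)=\int_I\rho+\log\frac1{1-s},\qquad \mathfrak D_V(p\|q)=\int_I\rho_V+\mathbb E\log\Big(1+\frac{s\,r_V(Y)}{p_V(Y)\,\mathbb E[f\mid Y]}\Big).\tag{13}$$
For $u\in I$, let $\sigma_u$ be the split with $p^+=p(\cdot\mid f>u)$ and $p^-=p(\cdot\mid f\le u)$. Let $\sigma_\infty=(r,p)$.

*Step 2: record thresholds.* On $I$, define
$$R=\frac{wD^3}F,\qquad R^*(u)=\sup_{v\in I,\ v\le u}R(v),\qquad\mathcal R=\{u\in I:R(u)=R^*(u)\}.$$
The function $R$ tends to $0$ at $\min f$. It has derivative $3wD^2$ between consecutive values of $f$, and it jumps only downward. Hence $R^*(u)=\int_{\mathcal R\cap(0,u]}3wD^2$.

Since $uB(u)$ is increasing and $D'=F$, every $v\in I$ satisfies
$$\int_v^{\max f}\frac{F}{uBD^2}\,du\le\frac1{vB(v)D(v)}.$$
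Tonelli's theorem now gives
$$\int_I\rho=\int_I\frac{RF}{uBD^2}\,du\le\int_I\frac{R^*F}{uBD^2}\,du\le3\int_{\mathcal R}\rho.\tag{14}$$

*Step 3: little mass lies just below a record.* Fix $u\in\mathcal R$, and evaluate functions at $u$ unless another argument is shown. Put $\xi=(u-f)_+F/D$. For $0<\theta\le1/5$, let $v=u-\theta D/F$.

Since $D/F\le u-\min f$, we have $v\in I$. Convexity of $D$ gives $D(v)\ge(1-\theta)D$. The inequality $R(v)\le R(u)$ therefore implies
$$\frac{w(v)}{F(v)}\le(1-\theta)^{-3}\frac wF\le(1+5\theta)\frac wF.$$
On the other hand,
$$\frac{w(v)}{F(v)}-\frac wF=\frac1{F(v)}-\frac1F\ge\frac{F-F(v)}{F^2}.$$
Together these give
$$p^-(\xi<\theta)=\frac{F-F(v)}F\le5\theta w.\tag{15}$$

*Step 4: comparison at a record.* Let $o=o_V(\sigma_u)$. We claim that
$$\rho_V\ge\rho\,o^2/20.\tag{16}$$
We may assume $o>0$. Write $\mathbb E^-$ for expectation under $p^-$, and set
$$a=\frac{p^+_V(Y)}{p_V(Y)},\qquad b=\frac{p^-_V(Y)}{p_V(Y)},\qquad\zeta=\frac{B_Y}B,\qquad k=\min\{1,a/b\}.$$
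Since $a=w_Y/w$ and $D_Y/D=\mathbb E[\xi\mid Y]/F$,
$$\lambda:=\rho_V/\rho=\mathbb E^-[a\xi/\zeta],\qquad o=\mathbb E^-k.$$
We have $\mathbb E\zeta=1$. Also $\zeta\le1/w$, because $B_Y\le u$ and $B\ge uw$.

The identity $wa+Fb=1$ gives $\min\{a,b\}\le1\le\max\{a,b\}$. It follows that $k\le a$ and $\mathbb E^-[k\zeta]=\mathbb E[\min\{a,b\}\zeta]\le1$.

Choose $\theta=\min\{1/5,\,o/(10w)\}$, and let $T=\mathbb E^-[k\mathbf 1\{\xi\ge\theta\}]$. By (15), $T\ge o/2$. Moreover,
$$\lambda\ge\theta\,\mathbb E^-\big[k\mathbf 1\{\xi\ge\theta\}/\zeta\big]\ge\theta\max\{wT,\,T^2\}.$$
The first entry of the maximum uses $\zeta\le1/w$. The second uses Cauchy–Schwarz and $\mathbb E^-[k\zeta]\le1$. If $\theta=o/(10w)$, the first entry gives $\lambda\ge o^2/20$. If $\theta=1/5$, the second does. This proves (16).

*Step 5: mass outside the support.* Suppose $s>0$. In this step, put $a=r_V(Y)/p_V(Y)$, $\zeta=\mathbb E[f\mid Y]/(1-s)$ and $\tau=s/(1-s)$. The last term in (13) is
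$$\mathbb E\log(1+\tau a/\zeta)\ge\log(1+\tau)\,\mathbb E\min\{1,a/\zeta\}.$$
We have $\min\{1,a\}^2\le\min\{1,a/\zeta\}\max\{1,\zeta\}$ and $\mathbb E\max\{1,\zeta\}\le2$. Since $o_V(\sigma_\infty)=\mathbb E\min\{1,a\}$, Cauchy–Schwarz shows that this term is at least
$$\tfrac12\,o_V(\sigma_\infty)^2\log\frac1{1-s}.$$

*Step 6: the distribution on splits.* Give $\sigma_u$ weight $\rho(u)\,du$ for $u\in\mathcal R$, and give $\sigma_\infty$ weight $\log\frac1{1-s}$. This measure does not depend on $V$. By (13) and (14), its total mass is at least $\mathrm{KL}(p\|q)/3$.

By (13), (16) and Step 5, $\mathfrak D_V$ is at least $1/20$ times the integral of $o_V^2$ against this measure. Normalizing the measure proves (6). Averaging over $V$ gives $\kappa\ge\Omega_2/60$, and Jensen's inequality gives $\Omega_2\ge\Omega_1^2$.

*Step 7: the converse.* Take any split, labeled so that $w\le1/2$, and let $q=(p+p^+)/2$. Then $\mathrm{TV}(p,q)=(1-w)/2\ge1/4$.

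On $\operatorname{supp}p^-$, the ratio $p(x\mid y)/q(x\mid y)$ equals $1+p_V^+(y)/p_V(y)$. On $\operatorname{supp}p^+$, it is at most $1$. Using $p_V\ge(1-w)p_V^-$ and the monotonicity of $\varphi_t$,
$$\mathfrak D_V(p\|q)\le\sum_yp_V^-(y)\log\Big(1+\frac{p_V^+(y)}{p_V^-(y)}\Big).$$
The terms with $p_V^+\le p_V^-$ sum to at most $o_V$. The other contexts have $p_V^-$-mass at most $o_V$, so by Jensen's inequality they contribute at most $\varphi_1(o_V)\le o_V\log(2/o_V)$. Thus $\mathfrak D_V\le o_V\log(2e/o_V)$.

This bound is concave and increasing in $o_V\in[0,1]$. Averaging over $V$ and taking the infimum over splits gives $\varepsilon^\star(1/4)\le\Omega_1\log(2e/\Omega_1)$. Together with (2), this proves (7).

*Step 8: the corollary.* Statement (a) implies $\inf\varepsilon^\star(1/4)>0$, which implies (b) by (7). Statement (b) implies (c) by (7). Statement (c) implies (a), with rate $O(\sqrt\varepsilon)$, by (2). ∎

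### B.5 Proof of Theorem 5.3

> **Proof intuition.** Run one Gibbs sweep under the data and one under the model. The likelihood ratio of the context can change during the sweep only at the expense of excess risk. Every context reaches the context with the largest ratio with probability at least $\alpha^m$. So a typical ratio is close to the largest one.

*Step 1: a sweep.* Fix $p\in\mathcal P_\alpha$, $q\in\mathcal Q(p)$ and $1\le m<N$. Let $L=\lceil N/(N-m)\rceil$. Choose sets $V=V_1,\dots,V_L$ of size $m$ whose complements cover $[N]$.

Start from $X^0\sim p$. Obtain $X^j$ from $X^{j-1}$ by resampling the coordinates outside $V_j$ from their conditional law under $p$. Let $P$ be the law of $(Y,Y')=(X_V^0,X_V^L)$. Define $Q$ in the same way from $q$. Both marginals of $P$ equal $p_V$, and both marginals of $Q$ equal $q_V$.

Each coordinate of $V$ has a last update in the sweep. Given the past, any $n$ of the coordinates updated in one step take prescribed values with probability at least $\alpha^n$. Hence
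$$P(y,y')\ge\alpha^mp_V(y)\qquad\text{for all }y,y'.\tag{17}$$
Put $\Sigma=\sum_j\mathfrak D_{V_j}(p\|q)$. The chain rule for $(Y,X^1,\dots,X^L)$ and data processing give $\mathrm{KL}(P\|Q)\le\mathrm{KL}(p_V\|q_V)+\Sigma$.

*Step 2: the visible marginal.* Let $g=\log(Q/P)(Y,Y')$ and $G=\log(q_V/p_V)$. Under $P$,
$$\mathbb E\ell(g-G(Y))=\mathbb E\ell(g-G(Y'))=\mathrm{KL}(P\|Q)-\mathrm{KL}(p_V\|q_V)\le\Sigma.$$
Lemma A.1(i) gives $\mathbb E\Psi(G(Y)-G(Y'))\le4\Sigma$. Keep only the event that $Y'$ equals a fixed maximizer of $G$, and write $G^*=\max G$. By (17),
$$4\alpha^{-m}\Sigma\ge\mathbb E\ell(G(Y)-G^*)=\ell(-G^*)+\mathrm{KL}(p_V\|q_V)\ge\mathrm{KL}(p_V\|q_V).$$
Therefore $\mathrm{KL}(p\|q)=\mathrm{KL}(p_V\|q_V)+\mathfrak D_V(p\|q)\le5\alpha^{-m}\Sigma$.

*Step 3: averaging.* Apply this bound to the images of $V_1,\dots,V_L$ under a uniformly random permutation of $[N]$. Since $L\le2N/(N-m)$, the average of $\mathfrak D_V$ over sets of size $m$ is at least
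$$\tfrac1{10}(1-m/N)\,\alpha^m\,\mathrm{KL}(p\|q).$$
The same bound is trivial for $m\in\{0,N\}$. Averaging over $m$ gives the lower bound on $\kappa$, and (2) gives the bound on the modulus.

For the upper bound, take i.i.d. coordinates in which one letter has probability $\alpha$ and the other letters are equally likely. This law belongs to $\mathcal P_\alpha$ and has $\kappa\le\omega=\mathbb E\alpha^{|V|}$. ∎

### B.6 Proof of Proposition 6.1

*Step 1: the within-mode inequality.* For a nonnegative measure $r$, let
$$\mathcal E_r(\phi)=\mathbb E_V\min_\psi\sum_xr(x)\big(\phi(x)-\psi(x_V)\big)^2.$$
This is monotone, homogeneous and superadditive in $r$, and $\mathcal E_p=\mathcal E$.

Put $z=\nu_+(\mathcal X_+)=\nu_-(\mathcal X_-)\ge1/2$. On $\mathcal X_\pm$, the larger of $\nu_+$ and $\nu_-$ is $\nu_\pm$. Hence $w\nu_++(1-w)\nu_-\le(z/w_*)p$. Also $\nu_\pm(\cdot\mid\mathcal X_\pm)\le\nu_\pm/z$. By Lemma A.3,
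$$\mathbb E\operatorname{Var}(\phi\mid Z)\le\frac{w\operatorname{Var}_{\nu_+}\phi+(1-w)\operatorname{Var}_{\nu_-}\phi}z\le\frac{\mathcal E_{w\nu_++(1-w)\nu_-}(\phi)}{z\gamma_0}\le\frac{\mathcal E(\phi)}{w_*\gamma_0}.$$

*Step 2: mode uncertainty.* Let $1\le m\le\sqrt N$ with $N$ large, so that $\gamma_0\ge1/2$. Hoeffding's inequality gives $\nu_\pm(\mathcal X_\pm\mid X_V=y)\ge1/2$ for every $y$. The visible marginal of each mode is therefore within a factor $2$ of $\nu_{\pm,V}$. Let $S_m$ be a sum of $m$ independent uniform signs. Then
$$U\asymp\sum_y\min\{\nu_{+,V}(y),\nu_{-,V}(y)\}=(1-\theta^2)^{m/2}\,\mathbb E\Big(\frac{1-\theta}{1+\theta}\Big)^{|S_m|/2}\asymp\frac{(1-\theta^2)^{m/2}}{\sqrt m}.$$
The last step holds because the largest atom of $S_m$ has order $m^{-1/2}$ and lies at $|S_m|\le1$.

*Step 3: coverage.* Consider $x\in\mathcal X_+$; the case $x\in\mathcal X_-$ is symmetric. By Step 2,
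$$p_V(x_V)\ge\tfrac{w_*}2\,2^{-m}\prod_{i\in V}(1+\theta x_i).$$
Draw the elements of $V$ one at a time. Before each draw, the remaining coordinates of $x$ have mean at least $-m/(N-m)$. So the product has expectation at least $(1-\frac m{N-m})^m$, which is bounded below by a positive constant. With (12), this gives $\omega\asymp2^{-m}$.

Also $p_V\le2(\frac{1+\theta}2)^m$, so $\log(1+1/(4p_V))\ge c_\theta m$ for some $c_\theta>0$. Hence $\Gamma(1/4)\ge c_\theta m\omega$, and (12) gives $\Gamma(1/4)\asymp m2^{-m}$. Theorem 5.1 completes the proof. ∎

## Appendix C. Limitations and Open Directions

**Constants.** The two sides of Theorem 5.1 differ by factors that depend on $\gamma$, $M$ and $w_*$. They separate when some mode is very rare, or when some coordinate is seldom masked. Theorem 5.2 has universal constants, but its two sides can differ quadratically.

**Loss and model class.** All results concern the population masked-block log loss and unrestricted joint models. The recovery bounds are not claimed for per-token losses. A restricted architecture may be unable to represent the point-mass perturbation. It remains open which notion of coverage is appropriate for such classes.
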